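# Sharp End-to-End Sensitivity of Wide Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Emadi (2026) bounds the sensitivity of a transformer layer in the block-∞/RMS norm through the balanced-mass factor $\theta$ of its attention rows. Over $N$ layers of width $d$, these bounds multiply to $O(d^{N/2})$. We determine how far this product can be improved for pre-LN and post-LN transformers with Gaussian weights, fixed depth and head count, and $d\to\infty$. At a fixed nondegenerate input of fixed length, the Jacobian norm is at most $d^{1/2+o(1)}$. On the ball of radius $\delta$ around that input, the Lipschitz constant is $\Theta(d^{N/2}\delta^{N-1})$, for all $\delta$ from $d^{-1/2}\log^2d$ up to a constant. The order of the product bound is thus attained on balls of constant radius, already with two tokens. This remains true for all weights within a small constant spectral distance of initialization. We also show that a small input perturbation can prescribe all attention matrices in all layers exactly, and we find the optimal distribution-dependent replacement for the product of balanced-mass factors. As a consequence, two inputs at distance $o(1)$ can have identical attention matrices and Jacobian norms that differ by a factor $d^{(N-1)/2-o(1)}$.

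## 1 Introduction

The usual stability certificate for a deep network is a product of layerwise Lipschitz bounds. Such products are regarded as pessimistic: one input would have to be extremal for all layers, and each layer would have to expand the direction produced by the previous one. For transformers, much depends on whether this happens. The layer bound of Emadi (2026) is free of sequence length but contains the factor $d/\sqrt{d_h}$, where $d_h$ is the head width. With a fixed number of heads, its product over $N$ layers has order $d^{N/2}$. We ask three questions. Can this exponent be lowered for typical weights? Can it be lowered near a typical input? How much is gained by knowing every attention matrix?

Earlier results leave these questions open. *Single-layer lower bounds* (Kim et al., 2021; Castin et al., 2024) construct sensitive inputs for one attention map, but lower bounds do not multiply under composition. *Refined upper bounds* use tokenwise norms or the attention distribution (Edelman et al., 2022; Yudin et al., 2025; Emadi, 2026). *Random-network analyses* describe transformers at fixed inputs (Sakai et al., 2025; Zhu and Li, 2026). For wide bias-free ReLU networks, they show that the worst Euclidean gradient norm exceeds the typical one only by a factor of order $\sqrt{\log(eN)}$ (Dirksen et al., 2025). We find a gap of $d^{(N-1)/2-o(1)}$ or more for transformers. To our knowledge, these are the first matching bounds on the Lipschitz constant of a multilayer random transformer.

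**Our approach: prescribe the attention, then solve for the input.** We treat the attention matrices as free parameters. The hidden states of this *frozen network* are independent of the query and key weights. We then impose finitely many equations on the input. Some require the true attention to equal the prescribed attention. The others require each layer to pass the next softmax its extremal perturbation. Independence makes the linearized system well conditioned, and Brouwer's theorem gives an exact solution.

**Contributions.**

**(1) The optimal distribution-aware bound.** We introduce a path factor $\Gamma(A)$ of the attention matrices. Up to constants and a lower-order term, the largest Jacobian norm among inputs in a $\delta$-ball with attention $A$ is $d^{N/2}\delta^{N-1}\Gamma(A)$ (Theorem 3.2).

**(2) A sharp local law.** The Lipschitz constant on the ball has order $d^{N/2}\delta^{N-1}$. This order is reached without changing any attention weight (Corollaries 3.4 and 3.5).

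**(3) Tightness of the layerwise product.** For causal models of any length $L\ge2$, the modulus of continuity on a fixed ball has order $\min\{1,d^{N/2}r\}$. In particular, inputs at distance $O(d^{-N/2})$ can have outputs a constant distance apart. No weight update of sufficiently small constant spectral norm removes this behavior (Corollary 3.6).

## 2 Geometric Framework

This section fixes the model, recalls the layerwise bounds, and introduces the frozen network.

**Notation.** For vectors with at most $4d$ coordinates, put
$$\langle v,w\rangle=\frac{v^\top w}{d},\qquad |v|_q=\Big(\frac1d\sum_r|v_r|^q\Big)^{1/q},\qquad \|v\|=|v|_2,\qquad |v|_\infty=\max_r|v_r|.$$
A sequence $X=(x_1,\dots,x_L)$ has block-∞/RMS norm $\|X\|=\max_i\|x_i\|$. Closed balls $\mathcal B(X,\delta)$, Lipschitz constants and Jacobian norms refer to this norm. We write $\|M\|_2$ for the spectral norm. For an array with a bounded number of entries, $|\cdot|$ is the largest absolute entry. Throughout, $\lambda=\log d$.

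### 2.1 Model and Initialization

Let $\Pi$ subtract the mean of a vector, and let
$$\mathrm{LN}(x)=\frac{\Pi x}{\sqrt{\|\Pi x\|^2+\epsilon}},\qquad \mathrm{FFN}_k(u)=W_k^{\rm out}\phi(W_k^{\rm in}u).$$
Here $\epsilon>0$ and the hidden width is $4d$. The activation $\phi$ is $C^3$ with bounded first, second and third derivatives, as GELU and SiLU are. Taking $\Pi=I$ gives RMSNorm, to which all proofs also apply.

There are $H$ heads of width $d_h=d/H$. At temperature $\tau$, set
$$\beta=\frac{d}{\tau\sqrt{d_h}}=\frac{\sqrt{Hd}}{\tau}.$$
Standard attention in layer $k$ then reads
$$S_{kh}[i,j]=\langle Q_{kh}u_i,K_{kh}u_j\rangle,\qquad A_{kh}=\mathrm{softmax}(\beta S_{kh}),$$
$$\mathrm{MHA}_k(U)_i=O_k\Big[V_{kh}\sum_jA_{kh}[i,j]u_j\Big]_{h\le H},$$
where the brackets denote concatenation. Softmax is rowwise, with either no mask or the causal mask. The layers have one of the forms
$$\begin{aligned}
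\text{pre-LN:}\quad&Z_k=X_{k-1}+\mathrm{MHA}_k(\mathrm{LN}(X_{k-1})),&X_k&=Z_k+\mathrm{FFN}_k(\mathrm{LN}(Z_k)),\\
\text{post-LN:}\quad&Z_k=\mathrm{LN}(X_{k-1}+\mathrm{MHA}_k(X_{k-1})),&X_k&=\mathrm{LN}(Z_k+\mathrm{FFN}_k(Z_k)).
\end{aligned}$$
The network is $T:X_0\mapsto X_N$. All results hold for both forms.

At initialization $W^0$, the matrices are independent with i.i.d. $\mathcal N(0,s^2/d)$ entries. The fixed scale $s>0$ may differ between matrices, which allows depth-dependent rescaling of the residual branches. Weights $W$ are *within $\rho$ of $W^0$* if every matrix differs from its initial value by at most $\rho$ in spectral norm.

**Definition 2.1 (Reference input).** A reference input is a deterministic $X$ with $\|X\|\le B$ and $(\langle\Pi x_i,\Pi x_j\rangle)_{ij}\succeq\kappa I$, for fixed $B,\kappa>0$.

For example, a typical draw of independent standard Gaussian tokens qualifies. Unless stated otherwise, $N$, $H$ and $L\ge2$ are fixed and $d$ is large. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $N,H,L,B,\kappa,\epsilon,\phi$ and the scales $s$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-m})$ for every $m$.

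### 2.2 The Layerwise Baseline

For a probability vector $p$, let $J(p)=\mathrm{Diag}(p)-pp^\top$ and $\theta(p)=4\max_{S\subseteq[L]}p(S)(1-p(S))$. Emadi (2026, Theorem 3.2) proves
$$\|J(p)\|_{\infty\to1}=\theta(p),\tag{1}$$
with the maximum attained at a sign vector. Put $\tilde\theta_k=\max_{h,i}\theta(A_{kh}[i,:])$. Theorem 4.1 of that paper gives
$$\|D\,\mathrm{MHA}_k(U)\|\le\|O_k\|_2\sum_h\|V_{kh}\|_2\big(1+2\beta\tilde\theta_k\|U\|^2\|Q_{kh}\|_2\|K_{kh}\|_2\big).$$
LayerNorm is $\epsilon^{-1/2}$-Lipschitz. For bounded inputs and bounded weights, the chain rule therefore yields
$$\|DT\|\le C\prod_{k=1}^N(1+\beta\tilde\theta_k),\tag{2}$$
with $C$ independent of $L$. This is the bound whose sharpness we study.

### 2.3 The Frozen Network

A *pattern* $A=(A_{kh})$ is a family of row-stochastic matrices that respect the mask. Write $\mathcal A(Y)$ for the pattern that $T$ computes on input $Y$.

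The frozen network uses a supplied array $A$ in place of its softmax outputs. Let $U_k(Y,A)=(u_{k1},\dots,u_{kL})$ be the input to its $k$th attention map, and let $U_{N+1}(Y,A)$ be its output. These states do not involve any $Q_{kh}$ or $K_{kh}$. We still evaluate the scores $S_k(Y,A)=(S_{kh})_h$ on them. Both $U_k$ and $S_k$ depend on $A$ only through $A_1,\dots,A_{k-1}$. Define
$$G_{kl}=\partial_{A_l}S_k\quad(l<k),\qquad E_k=\partial_{A_k}U_{N+1}.$$
We call $G_{kl}$ a *coupling*. Let $\mathcal J_k$ be the linear map that applies $J(A_{kh}[i,:])$ to row $i$ of head $h$, for all $h,i$.

**Lemma 2.2 (Path expansion).** We have $\mathcal A(Y)=A$ if and only if $A_{kh}=\mathrm{softmax}(\beta S_{kh}(Y,A))$ for all $k,h$. In that case,
$$DT(Y)=\partial_YU_{N+1}+\sum_{r=1}^N\ \sum_{k_1<\dots<k_r}\beta^rE_{k_r}\mathcal J_{k_r}G_{k_rk_{r-1}}\mathcal J_{k_{r-1}}\cdots G_{k_2k_1}\mathcal J_{k_1}\partial_YS_{k_1}.\tag{3}$$

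The proof is in Appendix A.

## 3 Sharp Distribution-Aware Sensitivity

**Definition 3.1 (Path factor).** For a pattern $A$, set
$$m_k(i,j)=\begin{cases}\max_h\theta(A_{kh}[i,:]),&i=j,\\ \max_h2A_{kh}[i,j](1-A_{kh}[i,j]),&i\ne j,\end{cases}$$
and, with the convention $i_0=i_1$,
$$\Gamma(A)=\max_{i_1,\dots,i_N\in[L]}\ \prod_{k=1}^Nm_k(i_k,i_{k-1}).$$

**Theorem 3.2 (Optimal end-to-end bound).** Let $X$ be a reference input. There are $c,C,\delta_0>0$ such that, w.o.p., the following statements hold simultaneously for all $\delta\in[\lambda^2/\sqrt d,\delta_0]$, all temperatures with $\delta\beta\ge\lambda$, and all weights within $\delta^2$ of $W^0$.

(i) Every $Y\in\mathcal B(X,\delta)$ satisfies
$$\|DT(Y)\|\le C\beta^N\delta^{N-1}\Big(\Gamma(\mathcal A(Y))+\frac{\lambda}{\delta\beta}\Big).$$

(ii) For every pattern $A$ whose unmasked entries are at least $e^{-c\delta\beta}$, some $Y\in\mathcal B(X,\delta)$ satisfies $\mathcal A(Y)=A$ and
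$$\|DT(Y)\|\ge\beta^N\delta^{N-1}\Big(c\,\Gamma(A)-\frac{C\lambda}{\delta\beta}\Big).$$

Appendix B derives the theorem from the two results of Section 4 and proves the corollaries below.

**Remark 3.3 (Interpretation).** A perturbation travels through the tokens $i_1,\dots,i_N$. When it stays on a token, it acts through the query and can move a whole score row, with gain $\theta$. When it moves to another token, it acts through one key, with gain $2p_j(1-p_j)$.

Always $\Gamma(A)\le\prod_k\tilde\theta_k$, with equality if one row attains $\tilde\theta_k$ in every layer. The gap can also be large. In a two-layer causal model, let only row 3 be far from one-hot in layer 1, and only row 2 in layer 2. Then $\tilde\theta_1\tilde\theta_2$ has order one while $\Gamma$ is near zero.

Outside the stated error term, the leading term of (2) can therefore be improved by the factor $\delta^{N-1}\Gamma/\prod_k\tilde\theta_k$, and by no more than a constant beyond that.

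In the corollaries, $\tau=1$.

**Corollary 3.4 (Local law).** Let $X$ be a reference input. At $W^0$, w.o.p., for all $\delta\in[\lambda^2/\sqrt d,\delta_0]$,
$$\mathrm{Lip}(T;\mathcal B(X,\delta))\asymp d^{N/2}\delta^{N-1}.$$
In particular, $\|DT(X)\|\le C\sqrt d\,\lambda^{2N-2}$.

**Corollary 3.5 (Identical attention, different sensitivity).** Let $X$ be a reference input. For each $\eta>0$ there is $c_\eta>0$ such that, for large $d$, the following holds at $W^0$ with probability at least $1-\eta$. For every $\delta\in[\lambda^2/\sqrt d,\delta_0]$, some $Y\in\mathcal B(X,\delta)$ has
$$\mathcal A(Y)=\mathcal A(X),\qquad\|DT(Y)\|\ge c_\eta d^{N/2}\delta^{N-1},$$
and all its hidden states are within $C\delta$ of those of $X$.

Taking $\delta=1/\log d$ gives the separation stated in the abstract.

**Corollary 3.6 (The layerwise product is attained).** Use the causal mask and any length $L\ge2$, possibly depending on $d$. Let $\mathcal D$ be a ball of fixed positive radius with a deterministic center of norm at most $B$. W.o.p., for all weights within $c$ of $W^0$ and all $r>0$,
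$$\sup_{Y,Y'\in\mathcal D,\ \|Y-Y'\|\le r}\|T(Y)-T(Y')\|\asymp\min\{1,d^{N/2}r\}.$$
Hence $\mathrm{Lip}(T;\mathcal D)\asymp d^{N/2}$. The constants may depend on the radius but not on $L$.

The construction moves only two tokens, so the lower bound on the Lipschitz constant also holds in Frobenius norm. The weights may depend arbitrarily on $W^0$, so the corollary covers any training procedure for as long as it stays in the stated spectral ball.

## 4 Layerwise Coupling Analysis

Every factor in (3) other than $\beta$ is bounded. The dependence on $\delta$ is decided by the couplings. We bound them from above and then show that they can be prescribed. Appendix C contains the proofs.

### 4.1 Upper Bounds on Couplings

**Lemma 4.1 (Small couplings).** W.o.p., for all $\delta\in[\lambda/\sqrt d,1]$, all $Y\in\mathcal B(X,\delta)$, all patterns, and all weights within $\delta$ of $W^0$,
$$\|G_{l+1,l}\|\le C\delta,\qquad\|G_{kl}\|\le C\lambda\delta\quad(k>l+1).$$

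### 4.2 Prescribing Scores and Couplings

**Definition 4.2 (Probe).** A probe specifies, for each layer $k$, a head $h_k$, a row $i_k$, and a vector $\pi_k\in\mathbb R^L$ with $\sum_j|\pi_k(j)|=1$. Let $\hat\pi_k$ be the array with $\pi_k$ in row $i_k$ of head $h_k$ and zeros elsewhere. The rest of the layer acts tokenwise, so $\partial_{A_k}U_{k+1}[\hat\pi_k]$ vanishes outside token $i_k$. Denote its value at that token by $u_{k+1,*}$. The *extended scores* are
$$\Psi_{khab}(Y,A)=\langle Q_{kh}u_{ka},K_{kh}u_{kb}\rangle,\qquad k\le N,\quad h\le H,\quad a,b\in[L]\cup\{*\}.$$
We omit $(a,b)=(*,*)$, and we omit all starred indices when $k=1$.

The unstarred entries are the ordinary scores. The starred entries determine the coupling along the probe:
$$(G_{k,k-1}\hat\pi_{k-1})_h[i,j]=\mathbf 1_{i=i_{k-1}}\Psi_{kh*j}+\mathbf 1_{j=i_{k-1}}\Psi_{khi*}.\tag{4}$$

**Theorem 4.3 (Simultaneous steering).** There are $c_0,\delta_0>0$ such that the following holds w.o.p. Take any $\delta\in[\lambda^2/\sqrt d,\delta_0]$, any weights within $\delta^2$ of $W^0$, any pattern $A$, any probe, and any target array $\psi$ with $|\psi|\le c_0\delta$. Then some $Y\in\mathcal B(X,\delta)$ satisfies:

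(i) $\Psi(Y,A)=\psi$;

(ii) $\|u_{N+1,*}(Y,A)\|\ge c$;

(iii) $\partial_YS_1(Y)$ has a right inverse of norm at most $C$.

### 4.3 Discussion

At the reference input, each coupling is at most $d^{-1/2}$ up to logarithms. At $\tau=1$ this cancels one factor $\beta$, so (2) is very loose there. A displacement of size $\delta$ raises all consecutive couplings to order $\delta$ at once.

The exponent is the same for both normalization placements, so the pre-LN identity path does not affect it. The logit scale does. Theorem 3.2 gives order $\beta^N$ on $\mathcal B(X,\delta_0)$ whenever $\beta\ge C\lambda$, whereas (2) is $O(1)$ at $\tau=\sqrt{d_h}$.

## 5 Conclusion

For Gaussian weights and all spectrally nearby weights, the product of Emadi's layerwise bounds has the correct order in width. Its leading term admits two improvements: a factor $\delta^{N-1}$ from localization, and the replacement of $\prod_k\tilde\theta_k$ by $\Gamma(A)$. Even complete knowledge of the attention matrices yields no further improvement in order.

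**Limitations.** Depth and head count are fixed, as is sequence length outside Corollary 3.6. We do not determine how the constants depend on these quantities or on $\epsilon$, and we make no numerical claim at practical widths. Theorem 3.2 gives matching bounds only when $\Gamma(A)$ exceeds a large constant times $\lambda/(\delta\beta)$. The constructed inputs are continuous embeddings and need not correspond to text. Weights far from initialization are not covered.

## A Proofs for Section 2: Geometric Framework

**Proof of Lemma 2.2.** If the true and frozen networks use the same attention matrices before layer $k$, they have the same states and scores at layer $k$. Induction on $k$ proves the equivalence. Differentiating $\mathcal A_k(Y)=\mathrm{softmax}(\beta S_k(Y,\mathcal A(Y)))$ gives
$$D\mathcal A_k=\beta\mathcal J_k\Big(\partial_YS_k+\sum_{l<k}G_{kl}D\mathcal A_l\Big).\tag{5}$$
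Substituting (5) repeatedly into $DT=\partial_YU_{N+1}+\sum_kE_kD\mathcal A_k$ gives (3). ∎

We record two sets of elementary facts for later use.

**Smooth operations.** We call the following operations *smooth*: sums, concatenations, multiplication by a scalar, inner products, multiplication by a weight matrix or its transpose, LayerNorm, and
$$(x,v)\mapsto D\mathrm{LN}(x)v=\frac{\Pi v-\langle u,v\rangle u}{\sigma},\qquad u=\mathrm{LN}(x),\quad\sigma^2=\|\Pi x\|^2+\epsilon.\tag{6}$$
On bounded sets, their first two derivatives are bounded independently of $d$, jointly in all arguments, with matrices measured in spectral norm. Indeed, they are built from bounded bilinear maps and the scalar function $t\mapsto(t+\epsilon)^{-1/2}$ on $t\ge0$.

The only other operation in the frozen network is $\phi$, which is Lipschitz. Hence, for bounded inputs, arrays $A$ and weights, all frozen states and scores are bounded by $C$, as are their first derivatives in $(Y,A,W)$. The second derivative of the coordinatewise map $\phi$ is not bounded uniformly in $d$ in RMS norm. We handle it with the norms $|\cdot|_q$.

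**Gaussian estimates.** The following hold w.o.p.; see Vershynin (2018) for the underlying inequalities.

**(G1)** Let $\Omega$ be an initial weight matrix with $n$ rows and scale $s$, and let $v,v',x$ be bounded and independent of it. Then
$$\|\Omega\|_2\le C,\qquad\langle\Omega v,x\rangle=O(\lambda/\sqrt d),\qquad\langle\Omega v,\Omega v'\rangle=\tfrac nds^2\langle v,v'\rangle+o(1).$$
These are the Gaussian matrix norm bound, a scalar Gaussian tail bound, and Bernstein's inequality.

**(G2)** Let $g$ be a centered Gaussian vector with at most $4d$ coordinates and covariance of bounded spectral norm. Then $|g|_\infty\le\lambda$ and $|g|_q\le C$ for $q\in\{2,4,6\}$. The first claim is a union bound. For the second, $|g|_q$ has bounded mean and is a $Cd^{-1/q}$-Lipschitz function of a standard Gaussian vector.

**(G3)** Let the coordinate pairs of $g,g'\in\mathbb R^d$ be i.i.d. centered jointly Gaussian, with bounded variances and covariance $\gamma$. If $M$ is deterministic and $\|M\|_2\le C\lambda$, the Hanson–Wright inequality gives
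$$\langle Mg,g'\rangle=\gamma\,\mathrm{tr}(M)/d+O(\lambda^2/\sqrt d).$$

We apply these estimates conditionally, on the event that the conditioned matrices are bounded. They are uniform over the stated data, so they survive union bounds over $d^{O(1)}$ choices.

## B Proofs for Section 3: Distribution-Aware Sensitivity

### B.1 Proof of Theorem 3.2

Work on the events of Lemma 4.1 and Theorem 4.3, with all initial weights bounded. Let
$$\Xi=\beta^NE_N\mathcal J_NG_{N,N-1}\mathcal J_{N-1}\cdots G_{21}\mathcal J_1\partial_YS_1$$
be the term of (3) that visits every layer.

**The other terms.** A term with $1\le r<N$ contains $r-1$ couplings, at most $N-r$ of which join nonconsecutive layers. By Lemma 4.1, its norm is at most
$$C\beta^r\delta^{r-1}\lambda^{N-r}=C\delta^{-1}(\delta\beta)^r\lambda^{N-r}.$$
The same bound with $r=0$ covers $\partial_YU_{N+1}$. Since $\delta\beta\ge\lambda$,
$$\|DT(Y)-\Xi\|\le C\beta^N\delta^{N-1}\frac{\lambda}{\delta\beta}\qquad\text{on }\mathcal B(X,\delta).\tag{7}$$

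**Part (i).** A perturbation of row $j$ of $A_{k-1}$, in any of its heads, changes only token $j$ of $U_k$. It therefore changes only row $j$ and column $j$ of each score matrix. In row $j$, the softmax gain is bounded by (1). In a row $i\ne j$, only coordinate $j$ changes, and $\|J(p)e_j\|_{\ell_1}=2p_j(1-p_j)$.

By Lemma 4.1, the block of $\mathcal J_kG_{k,k-1}$ from row $j$ to row $i$ thus has norm at most $C\delta\,m_k(i,j)$. Likewise, the row-$i$ block of $\mathcal J_1\partial_YS_1$ has norm at most $Cm_1(i,i)$. Summing over the $L^N$ row sequences gives
$$\|\Xi\|\le C\beta^N\delta^{N-1}\Gamma(\mathcal A(Y)).$$
Together with (7), this proves (i).

**Part (ii).** Choose rows $i_1,\dots,i_N$ attaining $\Gamma(A)$. Write $\mu_k=m_k(i_k,i_{k-1})$, choose a head $h_k$ attaining $\mu_k$, and let $p_k=A_{kh_k}[i_k,:]$. The last row of every attention matrix has at least two positive entries, so $\Gamma(A)>0$ and all $\mu_k>0$.

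If $i_k=i_{k-1}$, let $v_k$ be a sign vector attaining (1) for $p_k$. Otherwise let $v_k=e_{i_{k-1}}$. In both cases $\|J(p_k)v_k\|_{\ell_1}=\mu_k$, so
$$\pi_k=J(p_k)v_k/\mu_k$$
completes a probe. Define a target $\psi$ as follows.

- For unmasked $(i,j)$, set $\psi_{khij}=\beta^{-1}\log A_{kh}[i,j]$.
- If $k\ge2$ and $i_k=i_{k-1}$, set $\psi_{kh_k*j}=c_0\delta\,v_k(j)$ for all $j\in[L]$.
- If $k\ge2$ and $i_k\ne i_{k-1}$, set $\psi_{kh_ki_k*}=c_0\delta$.
- Set all other entries to zero.

Taking $c\le c_0$ in the hypothesis on $A$ ensures $|\psi|\le c_0\delta$. Let $Y$ be given by Theorem 4.3. The unstarred equations and Lemma 2.2 show that $\mathcal A(Y)=A$.

By (4), the array $G_{k,k-1}\hat\pi_{k-1}$ has $c_0\delta v_k$ in row $i_k$ of head $h_k$ and vanishes elsewhere. Hence
$$\mathcal J_kG_{k,k-1}\hat\pi_{k-1}=c_0\delta\mu_k\hat\pi_k\qquad(2\le k\le N).$$
By Theorem 4.3(iii), there is $\dot Y$ with $\|\dot Y\|\le C$ such that $\partial_YS_1[\dot Y]$ has $v_1$ in row $i_1$ of head $h_1$ and vanishes elsewhere. Then $\mathcal J_1\partial_YS_1[\dot Y]=\mu_1\hat\pi_1$, and we obtain the exact identity
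$$\Xi\dot Y=\beta^N(c_0\delta)^{N-1}\Gamma(A)\,E_N\hat\pi_N.\tag{8}$$
Finally, $\|E_N\hat\pi_N\|=\|u_{N+1,*}\|\ge c$. Combining (8) with (7) proves (ii). ∎

### B.2 Proofs of the Corollaries

**Corollary 3.4.** On a ball, the Lipschitz constant of a $C^1$ map is the supremum of its Jacobian norm. Here $\beta\asymp\sqrt d$ and $\lambda/(\delta\beta)\le1/\lambda$. For the upper bound, use Theorem 3.2(i) and $\Gamma\le1$. For the lower bound, apply part (ii) to the pattern whose rows are uniform on their unmasked entries. Its last row has $\theta\ge1-L^{-2}$, so $\Gamma\ge(3/4)^N$. The bound at $X$ is the case $\delta=\lambda^2/\sqrt d$. ∎

**Corollary 3.5.** Conditionally on the earlier layers, a logit $\beta S_{kh}[i,j]$ at $X$ has second moment $s_Q^2s_K^2\|u_{ki}\|^2\|u_{kj}\|^2\le C$. With probability at least $1-\eta/2$, all logits are therefore bounded by a constant depending on $\eta$. On this event, the unmasked entries of $\mathcal A(X)$ and the factor $\Gamma(\mathcal A(X))$ are bounded below by positive constants. Theorem 3.2(ii) is uniform over patterns, so it applies to $A=\mathcal A(X)$. The hidden states at $X$ and $Y$ are then values of the same $C$-Lipschitz frozen maps. ∎

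**Corollary 3.6.** The upper bound follows from (2) and the boundedness of the outputs. Neither depends on $L$.

For the lower bound, causality lets us vary and observe only the first two tokens, so take $L=2$. Let $\varrho$ be the radius of $\mathcal D$. Choose RMS-orthonormal vectors $f_1,f_2$ orthogonal to $\mathbf 1$ and to both tokens of the center. Adding $\varrho f_i/2$ to token $i$ gives a reference input $X$ with $\kappa=\varrho^2/4$.

Fix a small constant $\delta\le\min\{\delta_0,\varrho/4\}$ and take any weights within $\delta^2$ of $W^0$. Construct $Y$ and $\dot Y$ as in (8) for the uniform pattern, which has $\Gamma=1$. For a small constant $\eta$, consider
$$Y_t=Y+t\dot Y,\qquad0\le t\le\eta\beta^{-N}.$$
This segment lies in $\mathcal D$ for large $d$. By (5), $\|D\mathcal A_k\|\le C\beta^k$. Along the segment, the input and $\mathcal A_1,\dots,\mathcal A_{N-1}$ therefore move by $O(\eta/\sqrt d)$, and $\mathcal A_N$ moves by $O(\eta)$.

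The couplings do not depend on $A_N$ and are $C\sqrt d$-Lipschitz in $(Y,A)$ by Remark C.1. The map $S_1$ uses only smooth operations. Thus all couplings, all $\mathcal J_k$ and $\partial_YS_1$ change by $O(\eta)$. The terms of (3) other than $\Xi$ are $O(\beta^{N-1})$, so
$$\beta^{-N}DT(Y_t)\dot Y=(c_0\delta)^{N-1}E_N(Y_t,\mathcal A(Y_t))\hat\pi_N+O(\eta+\beta^{-1}).$$
Apply Lemma C.4 at the net point used to construct $Y$ in Appendix C.5, with $\rho=\delta^2+C\eta$. It shows that $E_N\hat\pi_N$ stays within $C(\delta+\eta^{2/3})$ of a single sequence $v$ with $\|v\|\ge c$, where these constants do not depend on $\delta$ or $\eta$. Choosing first $\delta$ and then $\eta$ small gives, for large $d$,
$$\big\|DT(Y_t)\dot Y-\beta^N(c_0\delta)^{N-1}v\big\|\le\tfrac12\beta^N(c_0\delta)^{N-1}\|v\|.$$
Integrating yields $\|T(Y_t)-T(Y)\|\ge c\beta^Nt$. Take $t=\min\{r/\|\dot Y\|,\eta\beta^{-N}\}$. ∎

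## C Proofs for Section 4: Layerwise Couplings

A superscript $0$ denotes evaluation at the *base point*. This consists of $X$, the initial weights, a deterministic pattern $A^0$ and, where relevant, a deterministic probe. Patterns and probes have a $1/d$-net of size $d^{O(1)}$, with heads and rows enumerated exactly. Each w.o.p. statement below therefore holds at all net points simultaneously.

### C.1 Proof of Lemma 4.1

Fix a net point $A^0$, a layer $l$, and a coordinate direction for $A_l$. A dot denotes differentiation in this direction. The corresponding entries of $G_{kl}$ are
$$\langle Q_{kh}\dot u_{ki},K_{kh}u_{kj}\rangle+\langle Q_{kh}u_{ki},K_{kh}\dot u_{kj}\rangle.\tag{9}$$
At the base point, the frozen states and tangents are independent of the query and key matrices. By (G1), expression (9) is $O(\lambda/\sqrt d)=O(\delta)$ there. It remains to bound its change when $(Y,A,W)$ moves by at most $\delta$ from the base point. All forward states then change by $O(\delta)$.

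**Arbitrary layers.** The tangents are bounded. They are computed from forward states by smooth operations and by products $\phi'(z)\odot w$, where $z$ is a preactivation and $w=\dot z$. Each $w^0$ is a matrix $W^{\rm in}$ applied to a bounded vector independent of it. Thus (G2) gives $|w^0|_\infty\le\lambda$ and $|w^0|_4\le C$. Moreover,
$$\|\phi'(z)\odot w-\phi'(z^0)\odot w^0\|\le C\|w-w^0\|+C|w^0|_\infty\|z-z^0\|.\tag{10}$$
By induction over the operations, all tangents change by $O(\lambda\delta)$, and so does (9).

**Consecutive layers.** If $k=l+1$, only one such product occurs. Each term of (9) then has the form $f+\langle v,\phi'(z)\odot w\rangle$. Here $f,v,w$ are obtained from forward states by smooth operations, so they change by $O(\delta)$.

For the first term, $v=(W_l^{\rm out})^\top D\mathrm{LN}(x)^\top Q_{kh}^\top K_{kh}u_{kj}$, where $x$ is a frozen state. Given all matrices except $Q_{kh}$, the vector $v^0$ is centered Gaussian with bounded covariance, so $|v^0|_4\le C$. The second term is symmetric. By Hölder's inequality, each term changes by at most
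$$C\delta+\big|\langle v^0,(\phi'(z)-\phi'(z^0))\odot w^0\rangle\big|\le C\delta+C|v^0|_4|w^0|_4\|z-z^0\|\le C\delta.\qquad∎$$

**Remark C.1.** Every vector satisfies $|w|_\infty\le\sqrt d\,\|w\|$. Using this in (10), with any point in place of the base point, shows deterministically that the couplings are $C\sqrt d$-Lipschitz on bounded sets.

### C.2 Nondegeneracy of the Frozen Network

Let $M_{ka}=\partial_Yu_{ka}$ at the base point, viewed as a $d\times Ld$ matrix. Put $\mathcal K_k[a,b]=\mathrm{tr}(M_{ka}M_{kb}^\top)/d$.

**Lemma C.2.** W.o.p., for each $k\le N+1$:

(i) the Gram matrix of $(u^0_{ka})_a$, including $a=*$ when $k\ge2$, is at least $cI$;

(ii) $(\mathcal K_k[i,j])_{i,j\in[L]}\succeq cI$.

*Proof.* **Part (i).** Call a bounded family $(x_a)$ *nondegenerate* if $\mathrm{Gram}(\Pi x_a)\succeq cI$. This implies the same bound without $\Pi$. The input is nondegenerate, and we follow it through the network.

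A residual step maps $x_a$ to $x_a+\Omega v_a$, where $\Omega$ is $O_k$ or $W_k^{\rm out}$ and is independent of all $x_a,v_a$. This description also applies to the probe tangent. By (G1),
$$\mathrm{Gram}(\Pi(x_a+\Omega v_a))=\mathrm{Gram}(\Pi x_a)+s^2\,\mathrm{Gram}(v_a)+o(1).\tag{11}$$
So residual steps preserve nondegeneracy.

A LayerNorm step maps each token $x_i$ to $u_i$ and maps a tangent $t$ at token $i$ to $t'$. By (6),
$$\Pi x_i=\sigma_iu_i,\qquad\Pi t=\sigma_it'+\langle u_i,t\rangle u_i.$$
The old centered family is thus obtained from the new one by a bounded square coefficient matrix. So LayerNorm steps also preserve nondegeneracy.

It remains to check the step that creates the probe tangent. In the attention step of layer $k$, it has the form $x_*+O_kv_*$ with $x_*=0$. The vector $v_*$ has a single nonzero head block, $V_{kh_k}\sum_j\pi_k(j)u_{kj}$. Nondegeneracy of the $u_{kj}$ and (G1) give $\|v_*\|\ge c$. Up to $o(1)$, the quadratic form (11) at a unit coefficient vector $b$ is
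$$\Big\|\sum_{i\le L}b_i\Pi x_i\Big\|^2+s^2\Big\|\sum_{i\le L}b_iv_i+b_*v_*\Big\|^2.$$
The first term is at least $c\sum_{i\le L}b_i^2$. If that sum is below a small constant, the second term is at least $c$. The enlarged family is therefore nondegenerate, and it remains so up to $U_{k+1}$.

**Part (ii).** Follow the input Jacobians $M_i$ of the tokens, using the inner product $\mathrm{tr}(MM'^\top)/d$. Initially they are orthonormal.

A residual step replaces $M_i$ by $M_i+\Omega M_i'$, where $M_i,M_i'$ have bounded spectral norm and are independent of $\Omega$. The cross terms $\mathrm{tr}(\Omega M_i'M_j^\top)/d$ are conditionally centered Gaussians of variance $O(d^{-2})$. The terms quadratic in $\Omega$ form a positive semidefinite matrix. Hence the smallest Gram eigenvalue decreases by at most $o(1)$.

By (6), a LayerNorm step replaces $M_i$ by $M_i/\sigma_i$ plus a matrix of bounded spectral norm and rank at most two. That matrix has norm $O(d^{-1/2})$ in the present inner product, and $\sigma_i\le C$. The lower bound persists. ∎

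### C.3 A Right Inverse for the Extended Scores

Each $u_{k+1,*}$ is computed from forward states by smooth operations and exactly one product $\phi'(z)\odot w$, in the FFN of layer $k$. Call this $w$ the *probe preactivation*. It is itself obtained from forward states by smooth operations, so $\partial_Yw$ is bounded.

**Lemma C.3.** W.o.p., $|\Psi^0|\le C\lambda/\sqrt d$, and there is a linear map $R$ from target arrays to input perturbations such that, at the base point,
$$\partial_Y\Psi[R\alpha]=\alpha,\qquad\|R\alpha\|\le C|\alpha|.$$
In addition, every preactivation $z$ and every probe preactivation $w$ satisfy
$$|\partial_Yz[R\alpha]|_6+|\partial_Yw[R\alpha]|_6\le C|\alpha|,\qquad|w|_6\le C.\tag{12}$$

*Proof.* All quantities are evaluated at the base point. The bound on $\Psi^0$ follows from (G1). As in Appendix C.1, (G2) gives $|w|_6\le C$ and $|w|_\infty\le\lambda$.

For $i\in[L]$, we have $\|M_{ki}\|_2\le C$. The matrix $M_{k*}$ has the form $B_0+B_1\mathrm{Diag}(\phi''(z)\odot w)B_2$ with $\|B_j\|_2\le C$. Consequently $\|M_{k*}\|_2\le C\lambda$ and $\|M_{k*}\|_F\le C\sqrt d$. In particular, $|\mathcal K_k[*,i]|\le C$.

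**Gaussian conditioning.** Condition on all matrices other than the queries and keys. Fix $k,h$ and suppress these indices. For an input direction $r$,
$$\partial_Y\Psi_{ab}[r]=\langle M_ar,Q^\top Ku_b\rangle+\langle M_br,K^\top Qu_a\rangle.\tag{13}$$
Let $\Lambda$ project orthogonally onto the span of the $u_a$. Take independent copies $Q',K'$ of $Q,K$, and set
$$\tilde Q=Q(I-\Lambda)+Q'\Lambda,\quad\tilde K=K(I-\Lambda)+K'\Lambda,\quad\xi_b=\tilde Q^\top Ku_b,\quad\zeta_a=\tilde K^\top Qu_a.$$
The matrices $\tilde Q,\tilde K$ have the joint law of $Q,K$ and are independent of $(Q\Lambda,K\Lambda)$. Applying (G1) to an orthonormal basis of the range of $\Lambda$ gives
$$\|Q^\top Ku_b-\xi_b\|=\|\Lambda(Q-Q')^\top Ku_b\|=O(\lambda/\sqrt d),\tag{14}$$
and the same bound holds for $K^\top Qu_a-\zeta_a$.

Now condition also on $Q\Lambda$ and $K\Lambda$, for every layer and head. The families $(\xi_b)_b$ and $(\zeta_a)_a$ become centered Gaussian, independent of each other and across layers and heads. Each family is i.i.d. across its $d$ coordinates, with covariance $s_Q^2\mathrm{Gram}(Ku_b)$ or $s_K^2\mathrm{Gram}(Qu_a)$, respectively. By Lemma C.2(i) and (G1), both covariances lie between $cI$ and $CI$.

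Multiply each family by its inverse covariance to obtain dual families $\hat\xi_b$ and $\hat\zeta_a$. These have bounded variances. The coordinate covariance of $\hat\xi_b$ with $\xi_{b'}$ is $\mathbf 1_{b=b'}$, and likewise for $\hat\zeta$ and $\zeta$.

**Choice of directions.** Assign one input direction to each index of $\Psi$:
$$r_{ab}=M_a^\top\hat\xi_b\quad(a\in[L]),\qquad r_{*b}=M_b^\top\hat\zeta_*\quad(b\in[L]).$$
Let $R_0\alpha=\sum\alpha_{khab}r_{khab}$. The directions involve only the bounded matrices $M_i$ with $i\in[L]$. Each direction, and its image under $\partial_Yz$ or $\partial_Yw$, is therefore conditionally Gaussian with bounded covariance. By (G2), $\|R_0\alpha\|\le C|\alpha|$, and (12) holds with $R_0$ in place of $R$.

Substitute these directions into (13). Replacing $Q^\top Ku_b$ and $K^\top Qu_a$ by $\xi_b$ and $\zeta_a$ costs $O(\lambda^2/\sqrt d)$, by (14). Now apply (G3). Contributions between different pairs $(k,h)$ are $o(1)$. Within one pair, up to an error $o(1)|\alpha|$,
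$$\begin{aligned}
\partial_Y\Psi_{ib}[R_0\alpha]&=\sum_{j\le L}\mathcal K[i,j]\alpha_{jb}&&(i\in[L]),\\
\partial_Y\Psi_{*i}[R_0\alpha]&=\sum_{j\le L}\mathcal K[i,j]\alpha_{*j}+\sum_{j\le L}\mathcal K[*,j]\alpha_{ji}&&(i\in[L]).
\end{aligned}$$
This system is block triangular with bounded entries. Its diagonal blocks have bounded inverses by Lemma C.2(ii). Hence $\partial_Y\Psi\circ R_0$ has a bounded inverse for large $d$, and $R=R_0(\partial_Y\Psi\circ R_0)^{-1}$ has all the required properties. The existence of such an $R$ is a property of $W^0$ alone, so the auxiliary copies can be discarded. ∎

### C.4 The Nonlinear Remainder

**Lemma C.4.** Work on the event of Lemma C.3, with bounded initial weights, and let $|\alpha|,\rho\le1$. Suppose that $\|Y-X-R\alpha\|\le\rho$. Suppose also that the pattern, the probe coefficients $\pi_k$ and the weights are within $\rho$ of their base values. With $\nu=|\alpha|^2+\rho$,
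$$|\Psi-\Psi^0-\alpha|\le C\nu^{2/3},\qquad\|u_{N+1,*}-u^0_{N+1,*}\|\le C(|\alpha|+\nu^{2/3}).$$

*Proof.* For each intermediate quantity $f$, write $f=f^0+\dot f+e_f$, where now $\dot f=\partial_Yf[R\alpha]$ at the base point. We always have $\|\dot f\|\le C|\alpha|$. For the product $\phi'(z)\odot w$, this uses (12) and Hölder's inequality. By Taylor's theorem, the remainder of a smooth operation is at most $C$ times the sum of $\nu$ and the remainders of its arguments.

**Forward states.** For the activation,
$$\|\phi(z)-\phi(z^0)-\phi'(z^0)\odot\dot z\|\le C\|e_z\|+C|\dot z|_4^2\le C\|e_z\|+C|\alpha|^2.$$
By induction, all forward states have remainder $O(\nu)$. So do the probe preactivations, which are obtained from them by smooth operations.

**Probe tangents.** Coordinatewise, the remainder of $\phi'(z)\odot w$ satisfies
$$\begin{aligned}
&\big|\phi'(z)w-\phi'(z^0)w^0-\phi''(z^0)\dot zw^0-\phi'(z^0)\dot w\big|\\
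&\qquad\le C\big(|e_w|+\min\{1,|e_z|\}\,|w^0+\dot w|+\dot z^2|w^0|+|\dot z||\dot w|\big).
\end{aligned}$$
To see this, first replace $w$ by $w^0+\dot w$, then replace $z$ by $z^0+\dot z$, and finally expand $\phi'$ at $z^0$.

We have $\|f\odot g\|\le|f|_3|g|_6$ and $\big|\min\{1,|e_z|\}\big|_3\le\|e_z\|^{2/3}$. By (12), the remainder therefore has norm $O(\nu^{2/3})$. Only smooth operations follow this product in the computation of $u_{k+1,*}$ and $\Psi$. Each layer's probe tangent is created afresh from forward states, so the loss in the exponent does not accumulate. Since $\dot\Psi=\alpha$, both claims follow. ∎

### C.5 Proof of Theorem 4.3

Work on the event that the initial weights are bounded and Lemmas C.2 and C.3 hold at every net point. Choose $c_0\le1/2$ so that all the resulting maps satisfy $\|R\alpha\|\le|\alpha|/(2c_0)$.

Given a pattern and a probe, take a net point within $1/d\le\delta^2$ that has the same heads and rows. Let $R$ be its right inverse. On the cube $|\alpha|\le2c_0\delta$, consider the continuous map
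$$F(\alpha)=\alpha-\Psi(X+R\alpha,A)+\psi,$$
where $\Psi$ is evaluated with the given pattern, probe and weights. Lemma C.4 with $\rho=\delta^2$ gives
$$|F(\alpha)|\le c_0\delta+C\lambda/\sqrt d+C\delta^{4/3}.$$
Since $\lambda^2/\sqrt d\le\delta\le\delta_0$, this is at most $2c_0\delta$ when $\delta_0$ is small and $d$ is large. By Brouwer's theorem, $F$ has a fixed point $\alpha$. The input $Y=X+R\alpha$ lies in $\mathcal B(X,\delta)$ and satisfies (i).

By Lemmas C.2(i) and C.4, $\|u_{N+1,*}\|\ge c-C\delta$. This gives (ii) after decreasing $\delta_0$.

For (iii), let $R_1$ be the restriction of $R$ to arrays supported on layer 1. At the base point, $\partial_YS_1\circ R_1$ is the identity. Since $S_1$ uses only smooth operations, at $Y$ and the given weights this composition is $I+O(\delta)$. For small $\delta_0$ its inverse has norm at most two, which yields a bounded right inverse of $\partial_YS_1$. ∎

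## D Extended Related Work

**Lipschitz bounds for attention.** Kim et al. (2021) show that dot-product attention is not globally Lipschitz. Castin et al. (2024) obtain sharp dependence on sequence length for one layer in Frobenius norm. Bombari and Mondelli (2024) show that random attention features respond strongly to the replacement of a single token. The geometry used here, identity (1) and its extremal sign vector come from Emadi (2026). Our construction places an extremal perturbation in every layer of one network simultaneously.

**Frozen attention.** Holding attention matrices fixed and expanding over paths follows Elhage et al. (2021). Our couplings are input-dependent versions of their query and key composition. Sakai et al. (2025) and Zhu and Li (2026) condition on scores to obtain infinite-width laws at fixed inputs. A Lipschitz constant also requires control of inputs that depend on the weights.

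**Prescribed attention.** Likhosherstov et al. (2021) design one attention module whose input selects an approximation to any sparse pattern. Liu et al. (2026) show that a random transformer can simulate smaller ones through the choice of embedding. Theorem 4.3 is local and quantitative: it realizes scores and couplings exactly, in all layers, within a vanishing distance of a given input.

**Adversarial examples in random networks.** Moving along gradient directions and controlling the nonlinear error is the method of Bartlett et al. (2021) and Montanari and Wu (2023), the latter using Gaussian conditioning. We apply these ideas to a system of equations that includes derivatives of the network.

**Logit scaling.** Bordelon et al. (2024) argue that, under $1/\sqrt{d_h}$ scaling, backward signals diverge with head width after a few gradient steps. This is the closest earlier observation of the mechanism known to us. The results above show that the divergence is already present at initialization, near each reference input, and give its exact order in width and distance.
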